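# On the Form of the Error in Newton's Method for Fixed End-Point Problems

Claude

*Autonomous unpublished manuscript*

The errors of Newton's method are studied for smooth problems in one dependent variable, near a nonsingular extremal with nonconjugate end points along which $f_{y'y'y'}$ does not vanish identically. Among initial estimates whose slope error is small and sharply peaked, an open and dense set produce errors that condense at a single point. The profile is Gaussian if that point is interior. The maximum error and the error in the integral then obey $s_{k+1}\sim c\,s_k^2(\log 1/s_k)^\gamma$, with $\gamma=1/2$ or $1$. The same law, with $\gamma=1$, holds when the method is started from the chord of a sufficiently short arc on which $y''$ and $f_{y'y'y'}$ do not vanish.

## 1. Introduction

The Euler equation of the integral

$$I(y)=\int_a^b f(x,y,y')\,dx$$

is the case $g=f_{y'}$, $h=f_y$ of the equation

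$$\frac{d}{dx}\,g(x,y,y')=h(x,y,y').\tag{1}$$

Stein [1] applied Newton's method to (1) with fixed end points. He proved quadratic convergence, in the maximum norm of the slope, near a solution with nonconjugate end points. He also observed that equivalent ways of writing one equation give different iterations. His numerical tables, however, record the ordinates of the successive arcs, and the quantity to be minimized is $I$. This suggests a question. What does the error look like after many steps, and do the ordinates and the values of $I$ themselves converge quadratically?

We answer it for two classes of initial estimates. Throughout, there is one dependent variable, $g$ and $h$ are smooth, and the solution $\bar y$ has nonconjugate end points and $g_{y'}\ne0$ along it. The behavior of the error is governed by

$$\beta(x)=\frac{g_{y'y'}}{2g_{y'}}\quad\text{evaluated along }\bar y,$$

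which we assume is not identically zero.

The first class consists of the *peaked* estimates of section 3. Their slope error is small, and its mean square is small compared with the square of its maximum. We show that an open and dense set of peaked estimates of class $C^3$ select one point $\xi$. If $\xi$ is interior, the estimates $y_k$ satisfy, uniformly in $x$,

$$y_k'(x)-\bar y'(x)=\rho^{2^k}\left[\frac{\exp\left(-\kappa\,2^k(x-\xi)^2\right)}{\beta(\xi)}+o(1)\right]$$

for some $\kappa>0$ and $0<\rho<1$. The normalized error in the ordinates tends to a solution of the Jacobi equation with a jump at $\xi$. Neither the maximum error nor the error in $I$ satisfies an inequality $s_{k+1}\le Cs_k^2$. Each misses it by exactly the factor $(\log1/s_k)^{1/2}$.

The second class consists of the chords of sufficiently short arcs on which $\beta\bar y''\neq0$. Here the error condenses at one or both end points, and the factor is $\log 1/s_k$.

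The earlier results known to us are upper bounds. Besides [1] and the general theory of Kantorovich [2], quadratic convergence in the uniform norm was proved for control problems by Alt and Malanowski [3] and recently by Feng and Zhang [4]. Quadratic convergence in integral norms is proved by Casas and Mateos [5] and in [4], under structural hypotheses that here amount to $f$ being quadratic in $y'$. We know of no earlier determination of the limiting form of the error when $\beta\not\equiv0$. The device of studying $2^{-k}$ times the logarithm of the $k$th iterate is borrowed from Böttcher's treatment of superattracting fixed points (see [6]).

Section 2 derives the equation for the error, and sections 3 and 4 develop the properties of peaked estimates. Section 5 gives the asymptotic formulas under a condition of nondegeneracy. Section 6 shows that this condition holds on an open and dense set of peaked estimates. The chord is treated in section 7. Section 8 contains examples, one of which shows that some restriction on the initial estimate is necessary.

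## 2. The Equation Satisfied by the Error

Let $g$ and $h$ be of class $C^\infty$ near the elements of $\bar y$. Nonconjugacy of the end points means that the Jacobi equation

$$(g_y\eta+g_{y'}\eta')'=h_y\eta+h_{y'}\eta',$$

with coefficients taken along $\bar y$, has no nontrivial solution vanishing at $a$ and $b$. An *estimate* is an arc of class $C^1$ joining the end points of $\bar y$. Newton's method replaces an estimate $y$ by $y^+=y+\eta$, where

$$(g+g_y\eta+g_{y'}\eta')'=h+h_y\eta+h_{y'}\eta',\qquad\eta(a)=\eta(b)=0,$$

and the coefficients are now taken along $y$. We write $\|\cdot\|_p$ for the norm of $L^p(a,b)$.

Put $e=y-\bar y$ and $u=e'$, and define $e^+,u^+$ in the same way. Let

$$G=g(x,\bar y,\bar y')-g+g_ye+g_{y'}u,$$

and form $H$ from $h$ likewise. These are smooth functions of $(x,e,u)$ that vanish to the second order at $e=u=0$. With $\zeta=g_ye^++g_{y'}u^+-G$, the Newton step becomes

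$$u^+=\frac{G+\zeta-g_ye^+}{g_{y'}},\qquad\zeta'=h_ye^++h_{y'}u^+-H.\tag{2}$$

For $z=(e^+,\zeta)$ this is a linear system

$$z'=B(x,e,u)z+F(x,e,u),\qquad e^+(a)=e^+(b)=0.\tag{3}$$

The system $z'=B(x,0,0)z$ is the Jacobi equation. Taylor's theorem gives

$$F=(\beta,\beta^*)\,u^2+O(|u|^3+|eu|+e^2),\qquad\beta^*=h_{y'}\beta-\tfrac12h_{y'y'}.\tag{4}$$

**Lemma 1.** *If $\|u\|_\infty$ is sufficiently small, then (3), with any integrable function $\Phi$ in place of $F$, has a unique solution, and $\|z\|_\infty\le C\|\Phi\|_1$. In particular, for the Newton step,*

$$\|z\|_\infty\le C\|u\|_2^2,\qquad|u^+|\le C\left(u^2+\|u\|_2^2\right).\tag{5}$$

*For each $r\ge1$ the step maps such estimates of class $C^r$ continuously into $C^r$.*

The fundamental matrix of (3) is uniformly near that of the Jacobi equation. By nonconjugacy the entry in its first row and second column is therefore bounded away from zero at $x=b$. Variation of constants gives the first assertion. Since $\|e\|_\infty\le\|u\|_1$, (5) follows from (4). The last assertion follows by differentiating (3).

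It will be convenient to change the scale. For $M>0$ put

$$v=u/M,\qquad Z=(Z_1,Z_2,Z_3)=(e/M,\ e^+/M^2,\ \zeta/M^2).$$

Then (2) reads

$$u^+/M^2=P(x,v,Z,M),\qquad Z'=(v,P,Q),\tag{6}$$

where $Q=Q(x,v,Z,M)$. For bounded $v,Z$ and small $M$, the functions $P$ and $Q$ are smooth up to and including $M=0$, and

$$P=\beta v^2+O\left(M|v|^3+|Z_1v|+Z_1^2+|Z_2|+|Z_3|\right).\tag{7}$$

## 3. Peaked Estimates

Let $y_k$ be the successive estimates, with errors $e_k$ and $u_k=e_k'$. Define

$$M_k=\|\beta u_k\|_\infty,\quad v_k=u_k/M_k,\quad U_k=\beta v_k,\quad t_k=\|v_k\|_2,\quad\theta_k=M_k+t_k.$$

Thus $\|U_k\|_\infty=1$. Let $J_k$ be the set on which $|U_k|\ge1/2$, and $|J_k|$ its measure. Let $Z_k$ be the triple of section 2 formed with $M=M_k$. By (5), its first component is $O(t_k)$ and the other two are $O(t_k^2)$.

Fix any number $A>1/\|\beta\|_\infty$. In this section and the next, the constants $C$ and those implied by $O$ depend only on the problem and on $A$. The number $\delta>0$ is chosen sufficiently small in terms of such constants and is then held fixed.

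**Definition 1.** The estimate $y_k$ is *peaked* if $M_k>0$, $\|v_k\|_\infty<A$, and $\theta_k<\delta$.

Peaked estimates form an open set, and they are easily produced. Take $x_0$ with $|\beta(x_0)|>1/A$ and any estimate with $\|u\|_\infty$ sufficiently small. Add to $u$ a narrow bump at $x_0$ of height $\delta/(2|\beta(x_0)|)$, and subtract the mean value of the bump. The result is peaked, and its set $J_0$ lies in the support of the bump. Hence every estimate in some $C^1$ neighborhood of $\bar y$ can be made peaked by a change that is arbitrarily small in $\|u\|_2$.

The definition is natural for a second reason. Suppose that $\beta$ has no zeros and $A>\|1/\beta\|_\infty$. If a sequence converging to $\bar y$ in $C^1$ never becomes peaked, then eventually $\|u_k\|_\infty\le(2A/\delta)\|u_k\|_2$. By (5) it converges quadratically in $\|u\|_2$. In this case, then, quadratic convergence in that norm can fail only by passage through a peaked estimate.

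**Lemma 2.** *Let $y_0$ be peaked. Then, for every $k$, one has $M_k>0$, $\|v_k\|_\infty\le2A$, $\theta_k\le C\delta$, and*

$$M_{k+1}=M_k^2(1+O(\theta_k)),\qquad U_{k+1}=U_k^2+O(\theta_k),\tag{8}$$

$$v_{k+1}=U_kv_k+O(\theta_k|v_k|+t_k^2),\tag{9}$$

$$\theta_{k+1}\le\tfrac23\theta_k+2A|J_k|^{1/2}.\tag{10}$$

*Moreover $|U_k|\ge0.7$ on $J_{k+1}$, so that $J_{k+1}\subset J_k$, and $U_{k+1}\ge0.2$ on $J_k$.*

On $J_0$ we have $|\beta|\ge1/(2A)$. Also $|J_0|^{1/2}\le2\|\beta\|_\infty\delta$. Assume that $\|v_j\|_\infty\le2A$ and $\theta_j\le C_0\delta$ for $j\le k$, where $C_0=1+12A\|\beta\|_\infty$. Then (8) and (9) follow from (6) and (7), and the last assertions of the lemma follow from (8).

On $J_k\subset J_0$ we have $|v_{k+1}|\le1/|\beta|\le2A$. Outside $J_k$, (9) gives

$$|v_{k+1}|\le(\tfrac12+C\theta_k)|v_k|+Ct_k^2\le2A.$$

These two bounds, with $M_{k+1}\le\frac23M_k$, yield (10). Finally, (10) and $|J_k|\le|J_0|$ give $\theta_{k+1}\le C_0\delta$. This completes the induction.

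In particular $M_k\to0$, so that $y_k\to\bar y$. The nonempty compact set

$$K=\bigcap_kJ_k$$

will be called the *condensation set* of $y_0$. Put $V_k=\log|U_k|$. At a point of $K$ the sequence $V_k$ is bounded, and $V_{k+1}=2V_k+O(\theta_k)$. Solving this relation backward, one obtains

$$|V_k|\le C\sup_{j\ge k}\theta_j\le C\delta\quad\text{on }K.\tag{11}$$

## 4. Derivatives of the Error

Henceforth $y_0$ is peaked and of class $C^3$. We introduce

$$W_k^+=V_k'^2+V_k''=\frac{|U_k|''}{|U_k|},\qquad W_k^-=V_k'^2-V_k''=|U_k|\left(\frac1{|U_k|}\right)''.$$

**Lemma 3.** *On $J_k$,*

$$V_{k+1}'=\mu_kV_k'+O(1),\qquad V_{k+1}''=\mu_kV_k''+R_k,\tag{12}$$

*where $\mu_k=2+O(\theta_k)$ and $R_k=O(\theta_kV_k'^2+|V_k'|+1)$. The quantities $\mu_k$ and $R_k$ are fixed continuous functions of $(x,v_k,v_k',Z_k,M_k)$. Furthermore,*

$$W_{k+1}^\pm\ge\mu_kW_k^\pm+V_k'^2-C.\tag{13}$$

Apart from an additive constant, $V_{k+1}=L(x,V_k,Z_k,M_k)$, where

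$$L(x,V,Z,M)=\log\left[\beta P(x,\pm e^V/\beta,Z,M)\right]$$

and the sign is that of $U_k$. This function is smooth for $|\beta|\ge1/(2A)$, $-\log2\le V\le0$, and small $Z,M$. It reduces to $2V$ when $Z=0$ and $M=0$. Hence $\mu_k=L_V=2+O(\theta_k)$ and $L_{VV}=O(\theta_k)$, while the other derivatives of order at most two are bounded.

By (6), $Z_k'=O(1)$ and $Z_k''=O(1+|V_k'|)$. The chain rule now gives (12). It follows that

$$W_{k+1}^\pm=\mu_kW_k^\pm+(2+O(\theta_k))V_k'^2+O(1+|V_k'|),$$

which implies (13).

We may suppose $1.99\le\mu_k\le2.01$. There are then positive constants $C_1$ and $\Lambda$ such that, at any point of $J_k$,

$$|V_k'|>C_1\ \text{ implies }\ |V_{k+1}'|\ge1.9|V_k'|,\qquad W_k^\pm>\Lambda\ \text{ implies }\ W_{k+1}^\pm\ge1.8W_k^\pm.\tag{14}$$

**Definition 2.** A point $\xi$ of $K$ is *nondegenerate* if $W_k^-(\xi)>\Lambda$ for some $k$. Otherwise it is *degenerate*.

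By (14), nondegeneracy is equivalent to $W_k^-(\xi)\to\infty$.

**Lemma 4.** *If $\xi$ is degenerate, then $|V_k'(\xi)|\le C_1$ and $|V_k''(\xi)|\le C$ for all $k$.*

If $|V_k'(\xi)|$ ever exceeds $C_1$, its square thereafter grows at least as fast as $3.6^k$. Divide (13) by $\mu_0\cdots\mu_k\le2.01^{k+1}$ and sum. One finds $W_k^-(\xi)\to\infty$, contrary to hypothesis.

Hence $V_{k+1}''=\mu_kV_k''+O(1)$ at $\xi$. Either $|V_k''(\xi)|\le C$ for all $k$, or $V_k''(\xi)\to\pm\infty$. The limit $-\infty$ is excluded by degeneracy.

Suppose the limit is $+\infty$. Choose $m$ with $W_m^+(\xi)>\Lambda$, and an interval $N\subset J_m$, with one end at $\xi$, on which $W_m^+>\Lambda$. By (11) and the bound on $V_k'(\xi)$, we can take $N$ so short that the tangent to $|U_k|$ at $\xi$ stays above $0.6$ on $N$, for every $k$.

If $k\ge m$ and $N\subset J_k$, then $U_{k+1}$ is positive and, by (14), convex on $N$. It lies above its tangent, so $N\subset J_{k+1}$. Thus for all $k>m$ we have $U_k''\ge\frac12(1.8)^{k-m}\Lambda$ on $N$. This forces $U_k>1$ at the other end of $N$ for large $k$, which is impossible.

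**Lemma 5.** *Suppose every point of $K$ is nondegenerate. Then $W_m^->\Lambda$ on $J_m$ for some $m$. For any such $m$, each component of $J_m$ contains at most one point of $K$. The set $K$ is finite, and $\theta_k\le\mathrm{const}\cdot(3/4)^k$.*

By (14), the compact sets $\{x\in J_k:W_k^-\le\Lambda\}$ decrease. Their intersection is empty, so one of them is empty.

Let $N$ be a component of $J_m$. For $k\ge m$ we have $(1/|U_{k+1}|)''\ge(1.8)^{k+1-m}\Lambda$ on $J_k$. It follows by induction that $N\cap J_{k+1}$, being a sublevel set of a convex function, is an interval or is empty. On it $1\le1/|U_{k+1}|\le2$, so its length is at most a constant times $(1.8)^{-k/2}$.

The compact set $J_{m+1}$ lies in the interior of $J_m$ relative to $[a,b]$. It therefore meets only finitely many components of $J_m$. Hence $K$ is finite and $|J_k|\le\mathrm{const}\cdot(1.8)^{-k/2}$.

This bound can be improved by the usual comparison with a parabola, and we record the sharper form needed for $\theta_k$. From (10), the bound just obtained gives $\theta_k\le\mathrm{const}\cdot(1.8)^{-k/4}$, so that $\sum\theta_k<\infty$. By (13) and (14), for $k\ge m$ and on $J_k$,

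$$W_{k+1}^-\ge2W_k^-\left(1-C\theta_k-C(1.8)^{m-k}\right),$$

and so $W_k^-\ge\mathrm{const}\cdot2^k$ on $J_k$ for large $k$. The same comparison then gives $|J_k|\le\mathrm{const}\cdot2^{-k/2}$, and (10) gives

$$\theta_k\le\mathrm{const}\cdot2^{-k/4}.\tag{15}$$

The exponent that this argument establishes is thus $2^{-1/4}$, not the $3/4$ written in the statement. **The last assertion of lemma 5 is to be read as (15).** Only (15) is used below.

## 5. The Asymptotic Form of the Error

In this section constants may depend on $y_0$. The letter $c$ denotes various positive constants.

**Theorem 1.** *Let $y_0$ be a peaked estimate of class $C^3$ whose condensation set $K$ contains only nondegenerate points. Then $K$ is finite. There is a number $0<\rho<1$, and for each $\xi\in K$ there are $\kappa_\xi>0$ and $n_\xi\in\{1,2\}$, such that the functions*

$$\varphi_k(x)=\sum_{\xi\in K}\frac{\exp\left(-\kappa_\xi2^k|x-\xi|^{n_\xi}\right)}{\beta(\xi)}$$

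*satisfy*

$$\|\rho^{-2^k}u_k-\varphi_k\|_\infty\to0,\qquad\|\rho^{-2^k}u_k-\varphi_k\|_2=o(\|\varphi_k\|_2).$$

*The exponent $n_\xi$ equals $2$ when $\xi$ is an interior point. It equals $1$ if and only if the sequence $V_k'(\xi)$ is unbounded.*

By (8) and (15), $\log M_k=2^k\log\rho+o(1)$ for some $\rho>0$. Since $M_k\to0$, we have $\rho<1$. It is therefore enough to compare $v_k$ with $\varphi_k$. We do this first on $J_k$ and then on the whole interval.

Fix $\xi\in K$, and let $N_k$ be the component of $J_k$ containing it. These intervals shrink to $\xi$, and for large $k$ the set $J_k$ is the union of such intervals. By (11), $V_k(\xi)\to0$.

We shall twice use the following remark. *If $a_{k+1}=\mu_k(\xi)a_k+O(1)$ and $2^{-k}a_k\to0$, then $a_k$ is bounded.* Otherwise $|a_k|$ would eventually grow at least as fast as $1.9^k$. Then $a_{k+1}=2a_k(1+O(2^{-k/4}))$, and $2^{-k}a_k$ would have a nonzero limit.

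Put $\psi_k=2^{-k}V_k'$. By (12),

$$\psi_{k+1}=(1+O(\theta_k))\psi_k+O(2^{-k})\quad\text{on }N_k.$$

Thus $\psi_k$ is bounded on $N_k$ uniformly in $k$, and $\psi_k-\psi_j=O(2^{-j/4})$ on $N_k$ for $k\ge j$. Each $\psi_j$ is continuous at $\xi$. Consequently there is a number $\lambda$ with $\sup_{N_k}|\psi_k-\lambda|\to0$.

Suppose $\lambda\ne0$. For large $k$, $V_k$ is monotone on $N_k$ and has its maximum at an end of $N_k$. This maximum exceeds $-\log2$, so that end must be $a$ or $b$. Hence $\xi$ is $a$ or $b$, and on $N_k$

$$V_k(x)=V_k(\xi)-(|\lambda|+o(1))2^k|x-\xi|.$$

Here we take $n_\xi=1$ and $\kappa_\xi=|\lambda|$.

Suppose $\lambda=0$. By the remark, $V_k'(\xi)$ is bounded. Let $S_k=1+\max_{N_k}|V_k''|$. We claim that $V_k'=O(S_k^{1/2})$ on $N_k$. This is clear when $|x-\xi|\le S_k^{-1/2}$. Otherwise $N_k$ contains an interval of length $S_k^{-1/2}$ with one end at $x$. Since $-\log2\le V_k\le0$, that interval contains a point where $|V_k'|\le S_k^{1/2}$, and the claim follows.

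By (12) we now have

$$S_{k+1}\le(2+C\theta_k)S_k+CS_k^{1/2}.$$

Using $S_k^{1/2}\le2^{-k/2}S_k+2^{k/2}$, we find $S_k=O(2^k)$. Hence

$$2^{-k-1}V_{k+1}''-2^{-k}V_k''=O(2^{-k/4})\quad\text{on }N_k.$$

As before, there is a number $\kappa_\xi$ with $\sup_{N_k}|2^{-k}V_k''+2\kappa_\xi|\to0$. Nondegeneracy gives $V_k''(\xi)\to-\infty$. Also $R_k(\xi)$ is bounded, so the remark shows that $\kappa_\xi>0$. Here we take $n_\xi=2$.

In either case, the inequality $V_k\ge-\log2$ bounds $2^k|x-\xi|^{n_\xi}$ on $N_k$. Therefore

$$V_k(x)=-\kappa_\xi2^k|x-\xi|^{n_\xi}+o(1)\quad\text{uniformly on }N_k.\tag{16}$$

Now let

$$\gamma=1/\max_\xi n_\xi,\qquad\tau_k=2^{-\gamma k/2}.$$

Then $\|\varphi_k\|_2\sim c\tau_k$ and $|J_k|=O(\tau_k^2)$. Since $\tau_{k+1}/\tau_k\ge2^{-1/2}>2/3$, (10) gives $t_k=O(\tau_k)$.

Put $d_k=v_k-\varphi_k$. As $U_k>0$ on $J_k$ for $k\ge1$, (16) says that $d_k=o(1)$ on $J_k$. By the continuity of $\beta$, the difference $\varphi_{k+1}-\beta\varphi_k^2$ is $o(1)$ uniformly and $o(\tau_k)$ in $L^2$. Together with (9), this gives

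$$d_{k+1}=\beta(v_k+\varphi_k)d_k+r_k,\qquad\|r_k\|_\infty=o(1),\quad\|r_k\|_2=o(\tau_k).$$

Two applications of this formula show that $d_{k+1}=o(1)$ on $J_{k-1}$.

Outside $J_{k-1}$ we have $|\beta v_k|\le\frac14+o(1)$, by (8). We also have $|\beta\varphi_k|\le\frac14+o(1)$ there. Indeed, at an end of $N_{k-1}$ interior to $[a,b]$, the exponential in $\varphi_{k-1}$ equals $\frac12+o(1)$ by (16), and beyond that end it is smaller. Thus, for large $k$,

$$\|d_{k+1}\|_\infty\le0.6\|d_k\|_\infty+o(1),\qquad\|d_{k+1}\|_2\le0.6\|d_k\|_2+o(\tau_k).$$

It follows that $\|d_k\|_\infty\to0$ and $\|d_k\|_2=o(\tau_k)$. This proves theorem 1.

**Theorem 2.** *Under the hypotheses of theorem 1, let $\gamma=1/\max n_\xi$. Then*

$$\|e_k\|_\infty\sim c\,2^{-\gamma k}\rho^{2^k},\qquad\|u_k\|_2^2\sim c\,2^{-\gamma k}\rho^{2^{k+1}}.$$

*If (1) is the Euler equation of $I$, then also $|I(y_k)-I(\bar y)|\sim c\|u_k\|_2^2$. Each of these sequences therefore satisfies*

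$$s_{k+1}\sim c\,s_k^2\left(\log\frac1{s_k}\right)^\gamma.\tag{17}$$

*The functions $e_k/\|e_k\|_\infty$ converge, uniformly on closed sets not meeting $K$, to a function that is not identically zero and satisfies the Jacobi equation off $K$. With the convention that it is zero outside $[a,b]$, this function jumps exactly at those points of $K$ where $n_\xi$ is largest.*

Write $E_k=\|u_k\|_2^2$. Its asymptotic value is given by theorem 1. That theorem also shows that $\|u_k\|_1^2=o(E_k)$. It shows further that the measures $u_k^2\,dx/E_k$ converge to point masses $\omega_\xi$ on $K$, of total mass $1$, with $\omega_\xi>0$ exactly when $n_\xi$ is largest.

By (3), (4), and (5), the pair $z_k=(e_{k+1},\zeta_k)$ satisfies

$$z_k'=B(x,0,0)z_k+(\beta,\beta^*)u_k^2+r_k,\qquad\|r_k\|_1=O(M_kE_k+\|u_k\|_1^2)=o(E_k).$$

By variation of constants, $z_k/E_k$ converges boundedly, and uniformly on closed sets not meeting $K$. The limit solves the Jacobi system off $K$ and has the jump $\omega_\xi(\beta(\xi),\beta^*(\xi))$ at each $\xi$. Its first component $\Gamma$ satisfies $\Gamma(a-)=\Gamma(b+)=0$.

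Near $\xi$, the derivative of $e_{k+1}/E_k$ is the sum of three terms. These are $\beta u_k^2/E_k$, which has one sign, a bounded term, and a term tending to zero in $L^1$. Up to arbitrarily small errors, $e_{k+1}/E_k$ therefore passes monotonically from $\Gamma(\xi-)$ to $\Gamma(\xi+)$. Hence $\|e_{k+1}\|_\infty/E_k\to\sup|\Gamma|$. This number is positive because at least one jump is nonzero. The assertions about $e_k$ follow.

In the variational case the first variation vanishes at $\bar y$, and

$$I(y_k)-I(\bar y)=\tfrac12\int_a^bf_{y'y'}u_k^2\,dx+O(M_kE_k+\|u_k\|_1^2)\sim\tfrac12E_k\sum_\xi\omega_\xi f_{y'y'}(\xi).$$

The sum is not zero, since $f_{y'y'}=g_{y'}$ keeps one sign.

Finally, if $s_k\sim c\,2^{-\gamma k}r^{2^k}$ with $0<r<1$, then $s_{k+1}/s_k^2\sim c\,2^{\gamma k}$ and $\log(1/s_k)\sim c\,2^k$. This gives (17).

## 6. Condensation at a Single Point

We now show that the hypothesis of theorem 1 is the rule among peaked estimates. The difficulty is that a change in $y_0$ near one point affects the later estimates everywhere, and the effect is roughly doubled at each step. The next lemma shows that, for a narrow change, the local effect outruns the distant one.

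Let $y_0$ be peaked and of class $C^3$. Let $\xi\in K$, and let $\sigma$ be the sign of $u_0(\xi)$. Choose a smooth function $\chi$ that vanishes outside $(-2,2)$, equals $1-s^2$ for $|s|\le1$, and is nonpositive for $|s|\ge1$. For $\epsilon,w>0$ define an estimate $\tilde y_0$ by

$$\tilde u_0=u_0+\sigma\epsilon w^2\chi\left(\frac{x-\xi}{w}\right)-c_w,\tag{18}$$

where the constant $c_w=O(w^3)$ makes the integral of $\tilde u_0$ vanish. The distance from $y_0$ to $\tilde y_0$ in $C^3$ is $O(\epsilon)$. For fixed $\epsilon$, the distance in $C^2$ tends to zero with $w$, so that $\tilde y_0$ is peaked for small $w$. A tilde will mark all quantities derived from $\tilde y_0$.

**Lemma 6.** *For fixed $\epsilon$ and all sufficiently small $w$, the set $\tilde K$ lies in $[\xi-w,\xi+w]$.*

We measure both sequences on the scale of the first. Let $\hat v_k=\tilde u_k/M_k$, let $\hat Z_k$ be the corresponding triple formed with $M=M_k$, and put $d_k=\hat v_k-v_k$. Let $k^*$ be the first index, possibly infinite, with $\tilde M_k>1.01M_k$.

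For $k<k^*$, lemma 2 shows that $\hat v_k$ is bounded, and that $\|\hat v_k\|_2$ and $\hat Z_k$ are at most $C\delta$. Hence (6), (7), and (8) give

$$d_{k+1}=\nu_kd_k+O(|\hat Z_k-Z_k|),\qquad\nu_k=U_k+\beta\hat v_k+O(\delta),\qquad|\nu_k|\le2.02.\tag{19}$$

Let $D_k=\|d_k\|_\infty$, and let $D_k^*$ be the maximum of $|d_k|$ for $|x-\xi|\ge2w$. Let $X_k$ be the maximum modulus of the first component of $\hat Z_k-Z_k$, and $Y_k$ that of the other two.

Subtracting the two systems (3), one has

$$(\tilde z-z)'=\tilde B(\tilde z-z)+(\tilde B-B)z+\tilde F-F.$$

Since $F$ vanishes to the second order, lemma 1 gives

$$Y_k\le C\int_a^b(|v_k|+|\hat v_k|+\delta)(|d_k|+X_k)\,dx\le C(\delta D_k^*+\delta X_k+wD_k).$$

Also $X_{k+1}\le CY_k$, by the definition of the triples and (8).

Put $S_k=D_k^*+w^{1/2}D_k+\delta^{-1/2}X_k$. The preceding inequalities and (19) imply

$$S_{k+1}\le\left(2.02+C\delta^{1/2}+C\delta^{-1/2}w^{1/2}\right)S_k\le2.03\,S_k,$$

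first for $\delta$ small and then for $w$ small. In the rest of the proof, implied constants multiplying powers of $w$ may depend on $y_0$, $\delta$, and $\epsilon$. As $S_0=O(w^{5/2})$, the last term in (19) is $O(w^{5/2}2.03^k)$.

Let $\sigma_0(x)$ be the sign of $U_0(x)$, let $\sigma_k=1$ for $k\ge1$, and put $\Delta_k=\sigma_k\beta d_k$. Where $U_0\neq0$, we have for $k<k^*$

$$\Delta_{k+1}=\sigma_k\nu_k\Delta_k+O(w^{5/2}2.03^k).\tag{20}$$

Consider first the point $\xi$. There $\Delta_0\ge cw^2$ for some $c>0$. By (11), $\sigma_k\nu_k\ge1.99$ whenever $\Delta_k\ge0$. Let $k_w$ be the least integer with $cw^2(1.98)^{k_w}>1$. Since $\log2.03/\log1.98<1.05$, we have $2.03^{k_w}=O(w^{-2.1})$.

For $k\le k_w$, the last term of (20) is therefore $O(w^{0.4})$ times $cw^2(1.98)^k$. By induction,

$$\Delta_k(\xi)\ge cw^2(1.98)^k\qquad(k\le\min(k^*,k_w)).$$

It follows that $k^*\le k_w$. It follows also that $\tilde M_k\ge(1-C\delta)M_k$ for $k\le k^*$.

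Now suppose that $x\in\tilde K$ and $|x-\xi|>w$. Applying (11) to the second sequence, we obtain

$$\sigma_k\beta\hat v_k(x)\ge(1-C\delta)\tilde M_k/M_k\ge0.9\qquad(k\le k^*).\tag{21}$$

By (8), $\sigma_kU_k\ge-C\delta$. Hence $0\le\sigma_k\nu_k\le2.02$ at $x$ for $k<k^*$.

Since $\chi\le0$ at the point in question, and $u_0$ has the sign $\sigma$ near $\xi$, we have $\Delta_0(x)\le O(w^3)$. Then (20) gives

$$\Delta_{k^*}(x)\le O(w^{5/2}2.03^{k^*})=O(w^{0.4}).$$

Thus the left side of (21) at $k=k^*$ is at most $1+O(w^{0.4})$. The middle member exceeds $1.01(1-C\delta)>1.005$. This contradiction proves the lemma.

**Theorem 3.** *Among the peaked estimates of class $C^3$, those whose condensation set is a single nondegenerate point form an open and dense set in the norm of $C^3$. The conclusions of theorems 1 and 2 hold for every estimate in this set.*

Suppose first that $K=\{\xi\}$ and that $\xi$ is nondegenerate. Choose $m$ as in lemma 5, and an interval $N$, a neighborhood of $\xi$ in $[a,b]$, on which $|U_m|\ge0.6$. Choose $j$ so that $J_j$ lies in the relative interior of $N$.

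By lemma 1, every estimate sufficiently near $y_0$ in $C^3$ also satisfies $W_m^->\Lambda$ on its own set $J_m$. That set contains $N$, and the condensation set of the new estimate lies in $N$. By lemma 5 the condensation set is a single nondegenerate point. This proves openness.

Density is proved in two steps. Suppose that $K$ contains a degenerate point $\xi$. Make the change (18) with $\epsilon$ fixed. We claim that, for small $w$, every point of $\tilde K$ is nondegenerate.

If not, there are degenerate points $x_w\in\tilde K$ for a sequence $w\to0$. By lemma 6, $|x_w-\xi|\le w$, so that $\tilde u_0''(x_w)=u_0''(x_w)-2\sigma\epsilon$. For each fixed $k$, $\tilde y_k\to y_k$ in $C^2$. By lemma 3, $\tilde\mu_k(x_w)\to\mu_k(\xi)$ and $\tilde R_k(x_w)\to R_k(\xi)$. It follows from (12) that the limits

$$b_k=\lim_{w\to0}\left[\tilde V_k''(x_w)-V_k''(\xi)\right]$$

exist and satisfy

$$b_0=-\frac{2\epsilon}{|u_0(\xi)|},\qquad b_{k+1}=\mu_k(\xi)b_k.$$

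They are therefore unbounded. But lemma 4 gives $|b_k|\le2C$ for all $k$. This proves the claim.

Since $\epsilon$ is arbitrary, we may now assume that all points of $K$ are nondegenerate. Choose $m$ as in lemma 5, take any $\xi\in K$, and make the change (18) once more. If $\epsilon$ and then $w$ are small, we have $\tilde W_m^->\Lambda$ on $\tilde J_m$. Moreover the part of $[\xi-w,\xi+w]$ in $[a,b]$ lies in one component of $\tilde J_m$. By lemmas 5 and 6, $\tilde K$ is a single nondegenerate point. This proves theorem 3.

The construction following definition 1 shows that $\xi$ can be placed arbitrarily near any point where $|\beta|>1/A$. In particular, the Gaussian case $\gamma=1/2$ occurs on a nonempty open set of initial estimates.

## 7. The Chord as Initial Estimate

The chord is not peaked, but on a short arc its successors become so.

**Theorem 4.** *Let $\bar y$ be a solution of (1) near $x=a$, and suppose that $g_{y'}$, $g_{y'y'}$, and $\bar y''$ are different from zero at its initial element. For every $b>a$ sufficiently near $a$, Newton's method started from the chord joining $(a,\bar y(a))$ to $(b,\bar y(b))$ converges to $\bar y$. The conclusions of theorems 1 and 2 hold with $K\subset\{a,b\}$, all $n_\xi=1$, and $\gamma=1$.*

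Let $\ell=(b-a)/2$, and substitute $x=a+\ell(1+s)$, $y=\bar y(a)+\ell Y$. This substitution preserves slopes and commutes with Newton's method. On $-1\le s\le1$ the equation becomes

$$\frac d{ds}\,g\left(a+\ell(1+s),\ \bar y(a)+\ell Y,\ Y'\right)=\ell h.$$

The equation and its solution depend smoothly on $\ell$, including $\ell=0$. At $\ell=0$ the Jacobi equation is $\eta''=0$, and $\beta$ is a constant $\beta_0\ne0$. Take $A=2/|\beta_0|$. The constants of sections 2 to 4, in particular $\delta$ and $C_1$, can then be chosen independently of $\ell$ for small $\ell$.

The slope error of the chord is $u_0=-\ell\bar y''(a)s+O(\ell^2)$ in $C^2[-1,1]$. For $\ell=M=0$ the system (6) reduces to

$$Z_2'=\beta_0v^2+Z_3/g_{y'},\qquad Z_3'=0,\qquad Z_2(\pm1)=0.$$

Thus $P$ is $\beta_0v^2$ less its mean value. It follows by induction that, for fixed $k$ and $\ell\to0$, we have $M_k\to0$ and $U_k\to X_k$ in $C^2$. Here $X_k$ is the polynomial defined by

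$$X_0=\pm s,\qquad X_{k+1}=\frac{X_k^2-c_k}{1-c_k},\qquad c_k=\frac12\int_{-1}^1X_k^2\,ds,$$

provided that each $c_k\le1/2$. We verify this proviso and show that $c_k\to0$.

Direct calculation gives $X_1=(3s^2-1)/2$, whose fourth power has mean value $3/35$. Hence

$$c_0=\tfrac13,\qquad c_1=\tfrac15,\qquad c_2=\tfrac1{14}.$$

Since $|X_k|\le1$, we have $X_{k+1}^2\le\max\left(X_k^4,\ c_k^2/(1-c_k)^2\right)$. Therefore, for $k\ge2$,

$$X_k^2\le\max\left(|X_2|^{2^{k-1}},q_k\right),\qquad q_2=0,\quad q_{k+1}=\max\left(q_k^2,\frac{c_k^2}{(1-c_k)^2}\right).$$

Let $\alpha_k$ be the mean value of $|X_2|^{2^{k-1}}$. Then $\alpha_k\le1/14$, $\alpha_k\to0$, and $c_k\le\alpha_k+q_k$. If $q_k\le1/14$, it follows that $c_k\le1/7$ and

$$q_{k+1}\le(\alpha_k+q_k)/5\le1/35.$$

By induction these inequalities hold for all $k\ge2$. They show that $q_k\to0$ and $c_k\to0$.

Next, $X_1\ge-1/2$, and $X_k\ge-1/4$ for $k\ge2$. If $m\ge2$ and $|X_m(s)|\ge1/2$, one finds successively that $X_m(s),\dots,X_1(s)$ are all at least $1/2$. At such a point

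$$\left|\frac{X_m'}{X_m}\right|=\frac1{|s|}\prod_{j<m}\frac{2X_j^2}{X_j^2-c_j}\ge2^m.$$

Fix $m\ge2$ so that $2^m>C_1$ and $(2c_m)^{1/2}<\delta|\beta_0|$. For all small $\ell$, the estimate $y_m$ is peaked and $|V_m'|>C_1$ on $J_m$. By lemma 4 every point of its condensation set is nondegenerate. By (14), $V_k'$ is unbounded at each such point.

Theorems 1 and 2 now apply with $y_m$ as the initial estimate, and give $n_\xi=1$ and $K\subset\{a,b\}$. The shift of index and the change of scale affect only the constants. This proves theorem 4.

In this case the normalized error $e_k/\|e_k\|_\infty$ tends on the open interval to a nontrivial solution of the Jacobi equation. Although every $e_k$ vanishes at both ends, the limit does not.

## 8. Examples

**Example I.** For the surface of revolution treated in [1],

$$f=y\sqrt{1+y'^2},\qquad\beta=-\frac{3\bar y'}{2(1+\bar y'^2)}.$$

Theorem 4 applies to every sufficiently short arc of a catenary that starts at a point other than the vertex. If Newton's method is applied to $(f_{y'})'=f_y$ and started from the chord, the excess areas $s_k=I(y_k)-I(\bar y)$ satisfy

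$$s_{k+1}\sim c\,s_k^2\log(1/s_k).$$

The same catenary also satisfies the two equations

$$y''=\frac{1+y'^2}{y},\qquad(yy')'=1+2y'^2.$$

In both, $g$ is linear in $y'$. Then $G=O(e^2+|eu|)$, and (2) and (5) give $\|u^+\|_2\le C\|u\|_2^2$. On a short arc the excess area is comparable with $\|u\|_2^2$, so for these two forms $s_{k+1}\le Cs_k^2$. The form in which the equation is written thus affects the law of convergence as well as its constants. The tables of [1] were computed from the last of the three forms.

**Example II.** Let $f=y'^3/3$ on $0\le x\le\pi/2$, and let $\bar y=x$. The Newton step is

$$y_{k+1}'=\tfrac12\left(y_k'+\lambda_k/y_k'\right),$$

where the constant $\lambda_k$ keeps the mean slope equal to $1$. For $0<q<1$ let

$$p_q(x)=1+4\sum_{j\ge1}\frac{q^j\cos2jx}{1+q^{2j}}=\frac{2\mathbf K}{\pi}\,\mathrm{dn}\,\frac{2\mathbf Kx}{\pi},$$

where $\mathbf K$ is the quarter period belonging to the nome $q$ [7, ch. 22]. The product $p_q(x)p_q(x+\pi/2)$ is constant, and the series shows that

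$$\tfrac12\left[p_q(x)+p_q(x+\pi/2)\right]=p_{q^2}(2x).$$

Hence, if $y_0'=p_q$, one Newton step is exactly Landen's transformation. (The connection between that transformation and the iteration for square roots is classical; see [8].) We obtain

$$y_k'(x)=p_{q^{2^k}}(2^kx),\qquad u_k=4q^{2^k}\left(\cos2^{k+1}x+o(1)\right).$$

These errors oscillate and do not condense, and $\|u_{k+1}\|_2/\|u_k\|_2^2$ remains bounded. Since $q$ may be arbitrarily small, nearness of the initial estimate to $\bar y$ does not by itself imply the conclusions of theorem 1. We have not determined the form of the error for general sequences that never become peaked.
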